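# Aggregate Service Rates of Linear Codes and Combinatorial Designs: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The service rate region of a coded storage system records the request rates that its unit-capacity servers can handle simultaneously. For a systematic linear code of length $n$ and dual distance $d^\perp\ge2$, the aggregate rate of any $t$ data objects is at most $t+(n-t)/(d^\perp-1)$. Yadav, Choudhary and Bhaintwal proved that this value is attained if $1\le t\le\min\{d^\perp-1,n-d^\perp+1\}$ and the supports of the minimum-weight dual codewords form a $(t+1)$-design. Their proof evaluates intersection numbers of the design. We give a self-contained proof that rests on one double count and computes none of these numbers. It needs a design condition only on the supports through one of the $t$ chosen coordinates. Under the original hypotheses, we also deduce that the First Dual Distance Bound describes exactly the achievable demand vectors supported on the chosen objects.

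**Index Terms.** Service rate region, recovery sets, dual distance, $t$-designs, residual designs.

## I. Introduction

When data are stored with a linear code, an object can usually be read from several groups of servers. A popular object can therefore be requested at a higher rate than one server could sustain. The groups overlap, however, so requests for different objects compete for capacity. The *service rate region* (SRR) is the set of demand vectors for which this competition can be resolved [1], [2].

Kazemi *et al.* [6] expressed the allocation of requests as a fractional matching problem. The regions of large classes of MDS codes were determined by Aktaş *et al.* [1] and by Ly and Soljanin [8]. For general systematic codes, Alfarano *et al.* [3] compared total load with total capacity to obtain an outer bound, the First Dual Distance Bound.

Combinatorial designs explain why this bound is often tight. Ly and Soljanin [7] showed that one object of a binary systematic code reaches the rate $1+(n-1)/(d^\perp-1)$ when the supports of the minimum-weight dual codewords form a $2$-design. Choudhary *et al.* [4] gave related results for other weights and for non-systematic encoders. Yadav, Choudhary and Bhaintwal [11] then treated a set $I$ of $t$ objects of a systematic code over any finite field. Their main theorem [11, Thm. 3] gives the maximum aggregate rate as

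$$t+\frac{n-t}{d^\perp-1},$$

provided that $1\le t\le\min\{d^\perp-1,n-d^\perp+1\}$ and these supports form a $(t+1)$-design.

The proof in [11] is the only one we know for this theorem. It quotes the closed formula for the number of blocks containing one set and missing another [10, Thm. 9.7]. It evaluates that formula twice, shares the remaining servers among all $t$ objects, and obtains the rate as a quotient of binomial coefficients.

We prove the same theorem without the formula, using three observations.

1. One object can take all the capacity outside $I$, so only its recovery sets matter.
2. These sets form a $t$-design, and deleting a server costs one unit of strength. After the other $t-1$ servers of $I$ are deleted, a $1$-design remains.
3. A $1$-design can load all its servers fully. The total load then determines the rate, so the number of surviving sets is never needed.

The deletion step is the classical passage to a residual design (see [5, Ch. 8]), which we prove in a few lines. The quoted formula can be derived by iterating this step and tracking the parameters. Our point is that the theorem requires none of that bookkeeping. The sets that survive are those used in [11] for the chosen object, and the uniform weighting of a $1$-design comes from [7, Thm. 2].

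Section II fixes notation and proves the deletion lemma. Section III recalls the known upper bounds with proofs (Theorems 1 and 2) and proves the main theorem (Theorem 3). Under the same hypotheses, it then determines all achievable demands supported on $I$ (Corollary 1). Section IV gives applications, and Section V concludes. No external result is used in the proofs of Sections II and III.

## II. Preliminaries and Notation

Write $[n]=\{1,\dots,n\}$. Let $\mathscr C$ be an $[n,k]$ linear code over $\mathbb F_q$ with $k<n$. Fix a generator matrix $G$ whose columns $G^{(1)},\dots,G^{(n)}$ are nonzero. The dual code $\mathscr C^\perp=\{\mathbf h: G\mathbf h^{\top}=\mathbf 0\}$ then has minimum distance $d^\perp\ge2$. We put

$$r=d^\perp-1,$$

and let $\mathscr B$ be the set of supports of the dual codewords of weight $d^\perp$, each support taken once.

The data objects are $\mathbf u=(u_1,\dots,u_k)$, and server $v\in[n]$ stores $\mathbf uG^{(v)}$. A set $R\subseteq[n]$ is a *recovery set* for $u_i$ if its columns span the standard basis vector $\mathbf e_i$. Let $\mathcal R_i$ be the family of inclusion-minimal recovery sets for $u_i$. The matrix $G$ is *systematic* if $G^{(i)}=\mathbf e_i$ for all $i\in[k]$. In that case $\{i\}\in\mathcal R_i$.

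**Definition 1.** An *allocation* assigns a rate $\lambda_{i,R}\ge0$ to each $i\in[k]$ and $R\in\mathcal R_i$. It *serves* the demand vector $\boldsymbol\lambda$ with $\lambda_i=\sum_R\lambda_{i,R}$, and it places the *load* $L(v)=\sum_i\sum_{R\ni v}\lambda_{i,R}$ on server $v$. A demand vector is *achievable* if it is served by an allocation with all loads at most $1$. The SRR is the set of achievable vectors.

For $I\subseteq[k]$, let $\big(\sum_{i\in I}\lambda_i\big)^*$ be the maximum of $\sum_{i\in I}\lambda_i$ over the SRR, and let $\mathbf 1_I\in\mathbb R^k$ be the indicator vector of $I$. Summing the loads over all servers gives the total capacity bound of [3, Lem. 4.1]: if all loads are at most $1$, then

$$\sum_{i\in[k]}\sum_{R\in\mathcal R_i}|R|\,\lambda_{i,R}=\sum_{v\in[n]}L(v)\le n. \tag{1}$$

**Definition 2.** Let $1\le s\le\omega\le m$ and $\mu\ge1$. A family of $\omega$-subsets (*blocks*) of an $m$-set $U$ is an $s$-$(m,\omega,\mu)$ *design*, or an *$s$-design on $U$*, if each $s$-subset of $U$ lies in exactly $\mu$ blocks. The case $\omega=m$ is allowed.

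The following classical lemma is all the design theory we need.

**Lemma 1.** *Consider an $s$-$(m,\omega,\mu)$ design on $U$ with $s\ge2$.*

*(a) It is also an $(s-1)$-design on $U$.*

*(b) If $m>\omega$ and $p\in U$, the blocks avoiding $p$ form an $(s-1)$-design on $U\setminus\{p\}$.*

*Proof.* Let $S\subseteq U$ have $s-1$ points. Each of the $m-s+1$ ways of adding a point to $S$ gives a set lying in $\mu$ blocks, and each block containing $S$ is counted $\omega-s+1$ times in this way. Hence $S$ lies in

$$\mu\,\frac{m-s+1}{\omega-s+1}$$

blocks, which proves (a). If $p\notin S$, exactly $\mu$ of these blocks contain $p$. The number of the others is thus independent of $S$, and it is positive because $m>\omega$. This proves (b). $\square$

## III. Service Rate Bounds and Their Attainment

We begin with the upper bounds, following the capacity argument of [3], [7], [11].

**Lemma 2.** *Distinct sets $R,R'\in\mathcal R_i$ satisfy $|R|+|R'|\ge d^\perp$.*

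*Proof.* By minimality, there are vectors $\mathbf x,\mathbf y$ with supports exactly $R,R'$ such that $G\mathbf x^\top=G\mathbf y^\top=\mathbf e_i$. Their difference is a nonzero dual codeword supported in $R\cup R'$. $\square$

**Theorem 1** (cf. [11, Thm. 1])**.** *Let $I\subseteq[k]$. For $i\in I$, let $a_i$ be the least size of a recovery set for $u_i$, and put $b_i=\max\{a_i,d^\perp-a_i\}$. Every achievable $\boldsymbol\lambda$ satisfies*

$$\sum_{i\in I}b_i\lambda_i\;\le\; n+\sum_{i\in I}(b_i-a_i)\min\{\lambda_i,1\}\;\le\; n+\sum_{i\in I}(b_i-a_i).$$

*Proof.* Take an allocation serving $\boldsymbol\lambda$ with loads at most $1$. For each $i\in I$, fix a recovery set of size $a_i$. It carries a rate $x_i\le\min\{\lambda_i,1\}$. By Lemma 2, every other member of $\mathcal R_i$ has size at least $b_i$. So (1) gives $\sum_{i\in I}\big(a_ix_i+b_i(\lambda_i-x_i)\big)\le n$, and both inequalities follow since $b_i\ge a_i$. $\square$

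**Theorem 2** ([3, Thm. 4.6], [11, Thm. 2])**.** *Let $G$ be systematic and let $I\subseteq[k]$ have size $t$. Every achievable $\boldsymbol\lambda$ satisfies the First Dual Distance Bound*

$$\sum_{i\in I}\big(\min\{\lambda_i,1\}+r\max\{\lambda_i-1,0\}\big)\le n, \tag{2}$$

*as well as*

$$\sum_{i\in I}\lambda_i\le t+\frac{n-t}{r}. \tag{3}$$

*Proof.* Put $a_i=1$ and $b_i=r$ in the two bounds of Theorem 1. $\square$

We now prove the main theorem. Its hypotheses are those of [11, Thm. 3], since $n-r=n-d^\perp+1$.

**Theorem 3.** *Let $G$ be systematic, and let $I\subseteq[k]$ have size $t$ with $1\le t\le\min\{r,n-r\}$. Suppose that $\mathscr B$ is a $(t+1)$-design on $[n]$. Then, for each $i\in I$, the demand vector*

$$\mathbf 1_I+\frac{n-t}{r}\,\mathbf 1_{\{i\}}$$

*is achievable. Consequently,*

$$\Big(\sum_{j\in I}\lambda_j\Big)^*=t+\frac{n-t}{d^\perp-1}.$$

*Proof.* Fix $i\in I$ and let

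$$\mathscr B_i=\{B\setminus\{i\}: i\in B\in\mathscr B\}.$$

A dual codeword with support $B\ni i$ expresses $G^{(i)}=\mathbf e_i$ through the other columns of $B$. So the members of $\mathscr B_i$ are recovery sets of size $r$ for $u_i$, and they are minimal by Lemma 2 with $R'=\{i\}$. They form a $t$-design on $[n]\setminus\{i\}$, because each $t$-subset of $[n]\setminus\{i\}$, together with $i$, lies in the same number of blocks of $\mathscr B$.

Delete the other $t-1$ servers of $I$ one at a time, discarding the sets that contain them. Before each deletion there are at least $n-t+1>r$ servers, so Lemma 1(b) applies. What remains is a $1$-design on $[n]\setminus I$: every server outside $I$ lies in the same number $c\ge1$ of surviving sets.

Serve $u_i$ at rate $1/c$ through each surviving set, and serve each $u_j$, $j\in I$, at rate $1$ through $\{j\}$. Every server has load exactly $1$. The surviving sets have size $r$ and produce a total load of $n-t$, so their rates add up to $(n-t)/r$. This is the stated demand vector, and it meets (3) with equality. $\square$

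**Remark 1.** The proof uses the design hypothesis only to see that $\mathscr B_i$ is a $t$-design on $[n]\setminus\{i\}$. With the other hypotheses unchanged, (3) is therefore attained as soon as this holds for a single $i\in I$. For $t=1$ this is the condition of [7, Thm. 2]. Section IV shows that it is strictly weaker than the original one for $t=2$.

**Remark 2.** Let $r\ge2$, and suppose that (3) is attained. Then every estimate in the proof of Theorem 1 is an equality. Thus each $\{j\}$, $j\in I$, carries rate $1$, and every server outside $I$ is filled by recovery sets of size $r$ for objects in $I$. These sets must avoid the full servers of $I$. Since $t<n$, the condition $t\le n-r$ is necessary.

The strength $t+1$ cannot in general be lowered to $t$ either. Take a systematic binary simplex code with $k\ge3$ and $I=\{1,2\}$. Here $r=2$, and $\mathscr B$ is the $2$-design of triples of columns summing to zero. The server with column $\mathbf e_1+\mathbf e_2$ lies in no recovery pair for $u_1$ or $u_2$ that avoids $I$, so (3) is not attained.

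The vectors of Theorem 3 give all the spare capacity to one object. Averaging them yields more than the aggregate rate.

**Corollary 1.** *Under the hypotheses of Theorem 3, a vector $\boldsymbol\lambda\in\mathbb R^k_{\ge0}$ vanishing outside $I$ is achievable if and only if it satisfies (2).*

*Proof.* Necessity is Theorem 2. Conversely, put $p_j=\min\{\lambda_j,1\}$ and $z_j=\lambda_j-p_j$ for $j\in I$, with sums $P$ and $Z$. Then (2) reads $P+rZ\le n$. If $Z=0$, the singletons serve $\boldsymbol\lambda$.

Otherwise, form a random set $A\subseteq I$ by including each $j$ independently with probability $p_j$. Independently of $A$, choose $i\in I$ with probability $z_i/Z$. Since $z_i>0$ forces $p_i=1$, we have $i\in A$. By Lemma 1(a), $\mathscr B$ is an $(|A|+1)$-design. Theorem 3 therefore shows that $\mathbf 1_A+\frac{n-|A|}{r}\mathbf 1_{\{i\}}$ is achievable.

Averaging the corresponding allocations keeps all loads at most $1$, and serves $u_j$ at rate

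$$p_j+\frac{n-P}{r}\cdot\frac{z_j}{Z}\;\ge\;p_j+z_j=\lambda_j.$$

Scaling down the rates of each object gives $\boldsymbol\lambda$. $\square$

## IV. Applications

All generator matrices in this section are systematic. The aggregate rates in (I) and (II) appear in [11], and Corollary 1 supplements them with the full set of achievable demands on $I$.

**(I) Extended Golay codes.** The extended binary and ternary Golay codes are self-dual. Their minimum-weight supports form $5$-$(24,8,1)$ and $5$-$(12,6,1)$ designs, respectively [9, Ch. 20]. For $1\le t\le4$, the maximum aggregate rates are $(24+6t)/7$ and $(12+4t)/5$. A demand supported on at most four objects is achievable exactly when it satisfies (2), with $(n,r)=(24,7)$ or $(12,5)$.

**(II) MDS codes.** Here $r=k$, and $\mathscr B$ consists of all $(k+1)$-subsets of $[n]$ [9, Ch. 11]. For $1\le t\le\min\{k,n-k\}$, the maximum aggregate rate is $t+(n-t)/k$, and (2) describes the achievable demands supported on $I$. When $n\ge2k$, taking $I=[k]$ recovers the known SRR [1], [8].

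**(III) A code for which $\mathscr B$ is not a design.** Let $1,\alpha,\alpha^2,\alpha^3$ be a basis of $\mathbb F_{16}$ over $\mathbb F_2$, and let

$$G=\begin{pmatrix}1&0&0&0&1&\alpha&\alpha^2&\alpha^3\\0&1&0&0&1&1&0&1\\0&0&1&0&1&0&1&1\\0&0&0&1&0&1&1&1\end{pmatrix}.$$

The lower right $3\times7$ block $H$ is a parity-check matrix of the binary Hamming code. The dual codewords are the vectors $(h_1,\mathbf h')$ with $H\mathbf h'^{\top}=\mathbf 0$ and $h_1=h_5+\alpha h_6+\alpha^2h_7+\alpha^3h_8$.

Any four columns of $H$ have rank $3$. Hence a nonzero $\mathbf h'$ of weight at most $4$ is a scalar multiple of a binary Hamming codeword. That codeword is nonzero in one of the positions $5,\dots,8$, so $h_1\ne0$.

It follows that $d^\perp=4$, and that $\mathscr B$ consists of the seven sets $\{1\}\cup\ell$, where $\ell$ is a line of the Fano plane on $\{2,\dots,8\}$. This family is not even a $1$-design, but $\mathscr B_1$ is a $2$-$(7,3,1)$ design. Remark 1 gives $(\lambda_1+\lambda_j)^*=4$ for $j=2,3,4$.

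## V. Conclusion and Future Work

The attainment theorem of [11] follows from one double count, applied repeatedly to the recovery sets of a single object. This argument shows that a design condition at one chosen coordinate suffices. Under the original hypotheses, it also leads to the exact set of achievable demands on the chosen objects. The method says nothing about sets of objects too large for the strength of the design. For example, it does not decide whether (3) is attained for five objects of the extended binary Golay code.
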